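\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On the Limits of Lattice Exclusion:\\ Doubly Exponentially Many Rigid Counter-Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lattice-exclusion criterion of Niepert, Van Gucht, and Gyssens falsifies conditional independence (CI) implications on $n$ variables by testing a set inclusion in a universe of $2^n-n-1$ points. It is shown that the smallest universe in which such a test falsifies every invalid implication has $2^{\Theta(2^n)}$ points, relative to probability measures with finite domains of unrestricted size. The lower bound rests on a construction, for all large $n$, of $2^{2^{n-11}}$ measures with distinct CI structures, each of which (1) is uniform on a linear code and (2) has a multi-information function that its CI statements determine up to a scalar. In particular, $2^{\Omega(2^n)}$ extreme rays of the polymatroid cone are entropic, and even linearly representable. We also show that the number of stable CI structures, for which lattice exclusion is exact, is $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$.
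\end{abstract}

\section{Introduction}

To refute an implication between conditional independence statements, one needs a probability measure that satisfies the antecedents and violates the consequence. Finding such a measure is hard in general: the implication problem is undecidable (Li~\cite{Li}; K\"uhne and Yashfe~\cite{KY}). The lattice-theoretic approach of Niepert, Van Gucht, and Gyssens~\cite{NVG08} avoids the search. It assigns a family of sets $\cL(c)$ to each statement $c$ and rejects an implication when the families of the antecedents fail to cover that of the consequence. In effect, it consults a fixed library of $2^n-n-1$ counter-models. This library suffices for saturated and for stable statements, and it performed well in experiments with five variables. It is natural to try to improve the criterion by enlarging the library. We determine how large the library must become before it is exact.

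The counter-models behind lattice exclusion are \emph{rigid}: the CI statements of each determine its multi-information function up to a scalar. An exact library has to represent every rigid measure, so we are led to count them. They correspond to the extreme rays of the supermodular cone that are realized by probability measures. The cone has at least $2^{2^{n-2}}$ extreme rays for large $n$ (Loho, Padrol, and Poullot~\cite{LPP}), but that construction is polyhedral and supplies no measures. Realizability is a serious restriction. For five variables, at most 154 of the 1319 types of extreme polymatroids are entropic (Boege, Bolt, and Studen\'y~\cite{BBS}). The classical source of realizable rays is the class of connected matroids (Nguyen~\cite{Ng}) that are representable over a field, and there are at most $2^{n^3/4}$ of those for $n\ge12$ (Nelson~\cite{Ne}). Even the number of all matroids is only $2^{O(2^n/n^{3/2})}$ (Bansal, Pendavingh, and van der Pol~\cite{BPP}).

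We prove, for large $n$ and finite domains of unrestricted size, that (1) there are at least $2^{2^{n-11}}$ rigid measures with distinct CI structures, all given by linear codes; (2) the smallest exact criterion of the set-inclusion type has $2^{\Theta(2^n)}$ points; and (3) the binary logarithm of the number of stable CI structures is asymptotic to the middle binomial coefficient. The main result is (1), and the order of its exponent is optimal. We know of no earlier construction of $2^{\Omega(2^n)}$ entropic extreme rays, and no family of matroids can be this large. Result (3) takes up a counting question from the conclusion of~\cite{NVG08}. A doubly exponential lower bound for it appears in~\cite{NVG10}, and our contribution there is the upper bound.

The construction stores an almost arbitrary family of sets, spread over many cardinalities, in the rank function of a subspace arrangement. The independences of this \emph{carrier} leave only $O(n)$ real parameters undetermined. We fix these by comparison with three rigid arrangements, called \emph{rulers}. Each additional variable halves the exponent in the final count, so the rulers are laid over the variables that the carrier already uses. The comparison then costs only eight new variables.

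\section{CI Statements and Exclusion Criteria}

This section fixes the class of criteria to which our bounds apply. Let $S$ be a set of $n$ variables. Juxtaposition denotes union, $[\,\cdot\,]$ is $1$ or $0$ according to the truth of the enclosed condition, and $z_+=\max\{z,0\}$. A \emph{measure} is a joint distribution of the variables, each of which has a finite domain.

A \emph{CI statement} is an expression $c=I(A,B|C)$ with pairwise disjoint $A,B,C\subseteq S$. For $F:2^S\to\mathbf{R}$ put
\[
u_c(F)=F(C)+F(ABC)-F(AC)-F(BC).
\]
As in~\cite{NVG08}, $F$ \emph{a-satisfies} $c$ if $u_c(F)=0$. The \emph{multi-information function} of a measure $P$ is $M_P(X)=\sum_{x\in X}H_P(x)-H_P(X)$, where $H_P$ is Shannon entropy. The number $u_c(M_P)$ is a conditional mutual information. It is nonnegative, and it vanishes exactly when $P$ satisfies $c$ (Studen\'y~\cite{St}). The set $\cC_P$ of statements satisfied by $P$ is its \emph{CI structure}. An instance $(\cC,c)$ of the implication problem is \emph{invalid} if some measure satisfies all statements in $\cC$ and violates $c$.

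\begin{definition}[Exclusion criterion]
An \emph{exclusion criterion} on $S$ consists of a set $\Omega$ of \emph{points} and a subset $\Lambda(c)\subseteq\Omega$ for each CI statement $c$. A point \emph{rejects} $(\cC,c)$ if it lies in $\Lambda(c)$ but not in $\bigcup_{c'\in\cC}\Lambda(c')$. The criterion rejects an instance if one of its points does. It is \emph{sound} if it rejects only invalid instances, and \emph{exact} if it rejects precisely those.
\end{definition}

The map $\Lambda$ is arbitrary. It need not be computable as $n$ varies.

\begin{example}\label{ex:lattice}
For lattice exclusion, the points are the sets $U\subseteq S$ with $|U|\le n-2$, and $\Lambda(I(A,B|C))$ is
\[
\cL(A,B|C)=\{U\mid C\subseteq U,\ A\not\subseteq U,\ B\not\subseteq U\}.
\]
Let $P_U$ make the variables in $U$ constant and all other variables equal to one fair bit. Then $P_U$ violates $c$ exactly when $U\in\cL(c)$, so the criterion is sound.
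\end{example}

\begin{definition}[Rigid measure]
A measure $P$ is \emph{rigid} if $M_P\ne0$ and every real-valued function that vanishes on sets of size at most one and a-satisfies all of $\cC_P$ is a scalar multiple of $M_P$.
\end{definition}

By the \emph{supermodular cone} we mean the cone of functions $F$ that vanish on sets of size at most one and have $u_c(F)\ge0$ for all $c$. A \emph{coatom} is a CI structure that is maximal among those that omit some statement.

\begin{proposition}\label{prop:extreme}
If $P$ is rigid, then $M_P$ spans an extreme ray of the supermodular cone, and $\cC_P$ is a coatom.
\end{proposition}

\begin{proof}
If $M_P$ is the sum of two members of the cone, both a-satisfy $\cC_P$, so both are multiples of $M_P$. Since $M_P\neq0$, the variables are not mutually independent, and $\cC_P$ omits a statement. If $\cC_Q\supseteq\cC_P$, then $M_Q=\lambda M_P$. For $\lambda\ne0$ this gives $\cC_Q=\cC_P$, and for $\lambda=0$ the measure $Q$ satisfies every statement.
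\end{proof}

\section{Rank-Function Framework}

Our measures come from linear algebra. We first translate rigidity into that setting and then develop two tools for establishing it.

\subsection{Rank Functions and Their Followers}

Let $E$ be a finite set, and let $(V_e)_{e\in E}$ be subspaces of a finite-dimensional vector space over the algebraic closure of $\mathbf{F}_2$. (Any other prime would serve.) We call $h(X)=\dim\sum_{e\in X}V_e$ a \emph{rank function} on $E$. A set $X$ \emph{spans} if $h(X)=h(E)$. For any function $f$ on $2^E$ we write
\[
\bar f(X)=f(E)-f(X).
\]
If $f(\emptyset)=0$, then $\bar f$ determines $f$. We call $\bar h(X)$ the \emph{corank} of $X$.

We use three standard operations (see Lov\'asz~\cite{Lo}).
\begin{itemize}
\item \emph{Sum.} Direct sums show that a sum of rank functions on $E$ is a rank function.
\item \emph{Generic extension.} For an integer $0\le t\le h(E)$, one can add an element $g$ with $h(Xg)=\min\{h(X)+t,\,h(E)\}$. Choose $t$ vectors of $\sum_eV_e$ in general position, which is possible because the field is infinite.
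\item \emph{Truncation.} For an integer $0\le r\le h(E)$, the function $\min\{h,r\}$ is a rank function. Factor out a generic subspace of dimension $h(E)-r$.
\end{itemize}

An arrangement is given by finitely many coordinates, so it is defined over a finite field $\mathbf{F}_q$. Draw a linear functional on the ambient $\mathbf{F}_q$-space uniformly, and let variable $e$ be its restriction to $V_e$. The resulting measure $P_h$ is uniform on a linear code, and $H_{P_h}(X)=h(X)\log q$.

\begin{definition}[Follower]
A pair $X,Y\subseteq E$ is \emph{modular} for a function $f$ if $f(X)+f(Y)=f(X\cup Y)+f(X\cap Y)$. A function $f:2^E\to\mathbf{R}$ with $f(\emptyset)=0$ \emph{follows} a rank function $h$ if
\begin{enumerate}
\item[(F1)] every pair that is modular for $h$ is modular for $f$; and
\item[(F2)] $f(X)=f(Y)$ whenever $X\subseteq Y$ and $h(X)=h(Y)$.
\end{enumerate}
We call $h$ \emph{rigid} if $h\ne0$ and all its followers are scalar multiples of $h$. We call $h$ \emph{tight} if $E-e$ spans for every $e\in E$.
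\end{definition}

\begin{lemma}\label{lem:link}
If $h$ is a tight rigid rank function on $S$, then $P_h$ is rigid. If $h'$ is another one and $\cC_{P_h}=\cC_{P_{h'}}$, then $h'$ is a multiple of $h$.
\end{lemma}

\begin{proof}
Suppose that $f$ a-satisfies $\cC_{P_h}$, that $f(\emptyset)=0$, and that $f(S-e)=f(S)$ for all $e$. We claim that $f$ follows $h$. Modularity of a pair $X,Y$ means a-satisfaction of $I(X-Y,Y-X|X\cap Y)$, so (F1) holds. Let $e\notin X$ and $h(Xe)=h(X)$. By tightness, the pair $Xe$, $S-e$ is modular for $h$, and hence for $f$. Thus $f(Xe)-f(X)=f(S)-f(S-e)=0$. Adding elements one at a time gives (F2). So $f$ is a multiple of $h$, and the choice $f=h'$ proves the second assertion.

Now let $F$ vanish on sets of size at most one and a-satisfy $\cC_{P_h}$. The claim applies to
\[
f(X)=F(X)-\sum_{e\in X}\bigl(F(S)-F(S-e)\bigr).
\]
Therefore $F(X)=f(X)-\sum_{e\in X}f(e)$ is a multiple of $M_{P_h}$. Finally, $M_{P_h}=0$ would make $h$ additive, and a tight additive function is zero.
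\end{proof}

\begin{example}
The measure $P_U$ of Example~\ref{ex:lattice} comes from the tight rank function $h(X)=[X\not\subseteq U]$. Condition (F2) alone forces every follower to be a multiple of $h$. Hence every point of the lattice-exclusion criterion represents a rigid measure.
\end{example}

\subsection{Rulers}

A ruler is a rigid rank function with exponentially many values. It is a truncated additive function, a type whose extremality was studied by Rosenm\"uller and Weidner~\cite{RW}.

\begin{definition}
Let $s\ge1$ and $|E|\ge 2s+1$. Give three elements of $E$ weight $1$, give two elements weight $2^i$ for each $1\le i<s$, and give all others weight $0$. The \emph{ruler} $\rho_s$ is defined by $\rho_s(X)=\min\{2^s,\operatorname{wt}(X)\}$, where $\operatorname{wt}(X)$ is the total weight of $X$.
\end{definition}

\begin{lemma}\label{lem:ruler}
The ruler $\rho_s$ is a rigid rank function. Every integer from $0$ to $2^s$ occurs as a rank and as a corank.
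\end{lemma}

\begin{proof}
It is a rank function by truncation, and binary expansion gives all the stated values. Let $f$ follow $\rho_s$. By (F1), $f(X)=\sum_{e\in X}f(e)$ when $\operatorname{wt}(X)\le2^s$. By (F2), $f$ vanishes on elements of weight $0$, and $f(X)=f(E)$ when $\operatorname{wt}(X)\ge2^s$.

For $0\le i<s$, take two elements of weight $2^i$ and one element of each larger weight. Such a set has weight $2^s$, so the values of $f$ on its elements sum to $f(E)$. Varying the choices for $i=0$ shows that all elements of weight $2^j$ have the same value $\beta_j$. Comparing the sets for $i$ and $i+1$ gives $\beta_{i+1}=2\beta_i$. Hence $f=\beta_0\rho_s$.
\end{proof}

\subsection{Coupling of Rank Functions}

The next construction imposes linear equations between the followers of several rank functions. Its cost in new elements does not depend on $|E|$.

\begin{definition}[Coupling]
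Let $h_1,\dots,h_p$ be rank functions on $E$, and let $t_1,\dots,t_\ell$ be integers between $0$ and $\sum_ih_i(E)$. Represent each $h_i$ in a space spanned by its subspaces, and form the direct sum. For each $i$, add a \emph{switch} $e_i$ whose subspace is the whole $i$th summand. For each $j$, add a \emph{probe} $g_j$ by a generic extension of dimension $t_j$. The resulting rank function $h$ is the \emph{coupling} of these data.
\end{definition}

Every subset of the new ground set has the form
\[
X_{J,G}=X\cup\{e_i\mid i\notin J\}\cup\{g_j\mid j\in G\}
\]
with $X\subseteq E$, $J\subseteq\{1,\dots,p\}$, and $G\subseteq\{1,\dots,\ell\}$. By construction,
\[
\bar h(X_{J,G})=D(X,J,G)_+,\qquad\text{where }
D(X,J,G)=\sum_{i\in J}\bar h_i(X)-\sum_{j\in G}t_j .
\]
A coupling is tight, because $E$ and the set of switches are disjoint spanning sets.

\begin{proposition}\label{prop:coupling}
Let $f$ follow the coupling $h$. There are followers $f_i$ of $h_i$ and real numbers $\tau_j$ such that
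\begin{enumerate}
\item[(1)] if $D(X,J,G)=0$, then $\sum_{i\in J}\bar f_i(X)=\sum_{j\in G}\tau_j$; and
\item[(2)] if $f_i=\lambda h_i$ and $\tau_j=\lambda t_j$ for all $i$ and $j$, then $f=\lambda h$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z_i$ consist of all switches except $e_i$. Put $f_i(X)=f(XZ_i)-f(Z_i)$ and $\tau_j=f(g_j)$. Since $h_i(X)=h(XZ_i)-h(Z_i)$, the function $f_i$ follows $h_i$. Since $EZ_i$ spans, $\bar f_i(X)=\bar f(XZ_i)$.

Fix $X$. The map $J\mapsto\bar h(X_{J,\emptyset})$ is additive. By (F1), every pair of index sets is modular for $J\mapsto\bar f(X_{J,\emptyset})$, and by (F2) this map vanishes at $J=\emptyset$. Hence $\bar f(X_{J,\emptyset})=\sum_{i\in J}\bar f_i(X)$.

Suppose that $D(X,J,G)\ge0$, and add the probes indexed by $G$ to $X_{J,\emptyset}$ one by one. Each probe $g_j$ raises $h$ by $t_j=h(g_j)$, so by (F1) it raises $f$ by $\tau_j$. Thus
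\[
\bar f(X_{J,G})=\sum_{i\in J}\bar f_i(X)-\sum_{j\in G}\tau_j .
\]
If $D(X,J,G)\le0$, then $X_{J,G}$ spans, and $\bar f(X_{J,G})=0$. When $D(X,J,G)=0$, both formulas apply, which gives (1). Together they cover all sets, which gives (2).
\end{proof}

\begin{example}
Couple $h_1=\rho_1$ and $h_2=2\rho_1$ with one probe of dimension $2$. By Lemma~\ref{lem:ruler}, $f_i=\lambda_ih_i$. The number $2$ is a corank of both components, so $2\lambda_1=\tau_1=2\lambda_2$, and the coupling is rigid. The probe has identified the full length of the first ruler with one unit of the second.
\end{example}

\section{Encoding Families of Sets}

In this section we store a family of sets in a rank function and determine the form of its followers. Let $T$ have $N\ge2$ elements, let $E=Ta$ with $a\notin T$, and fix an integer $w\ge\binom{N}{\lfloor N/2\rfloor}$. Note that $w\ge N$. Throughout the section, $X$ denotes a subset of $T$.

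We start with sets of a single size. The idea of lowering the rank of selected $k$-sets is familiar from sparse paving matroids (Knuth~\cite{Kn}). Here the large dimension $w$ makes every selection representable.

\begin{lemma}\label{lem:level}
Let $1\le k<N$, and let $\cK$ be any family of $k$-subsets of $T$. There is a rank function $h$ on $E$ with
\[
\bar h(X)=w(k-|X|)_++[X\in\cK],\qquad
\bar h(Xa)=w(k-|X|)_+-[\,|X|<k\,].
\]
\end{lemma}

\begin{proof}
For $K\in\cK$, the function $|X|-[K\subseteq X]$ is the rank function of vectors whose only linear relation is that those indexed by $K$ sum to zero. Add these functions and $(w-|\cK|)|X|$ to obtain the rank function
\[
w|X|-|\{K\in\cK\mid K\subseteq X\}|.
\]
On sets of size $k+1$ it is at least $(k+1)(w-1)\ge kw$, and by monotonicity the same holds for larger sets. Its truncation at $kw$ is therefore $w\min\{|X|,k\}-[X\in\cK]$. Now add $a$ by a generic extension of dimension one.
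\end{proof}

\begin{definition}[Carrier]
Let $0=k_0<k_1<\dots<k_m<k_{m+1}=N+1$ be integers whose consecutive differences are at least $3$. For $1\le i\le m$, let $\cK_i$ be a family of $k_i$-subsets of $T$, called \emph{marked} sets. The \emph{carrier} is the sum of the rank functions that Lemma~\ref{lem:level} gives for $\cK_1,\dots,\cK_m$. The marking is \emph{admissible} if, for each $1\le i\le m$ and all distinct $x,y\in T$, there is a $(k_i-1)$-set $Y\subseteq T-xy$ such that $Yx$ and $Yy$ are unmarked.
\end{definition}

Two sets are \emph{adjacent} if one arises from the other by adding one element. We use the elementary fact that two or more consecutive levels of a Boolean lattice form a connected graph under adjacency. A function is \emph{affine} if it has the form $X\mapsto\alpha+\sum_{x\in X}\beta_x$.

\begin{lemma}\label{lem:affine}
Let $\varphi$ be defined on three or more consecutive levels of $2^T$. Suppose that $\varphi(Xx)+\varphi(Xy)=\varphi(X)+\varphi(Xxy)$ whenever all four sets lie in these levels and $x,y\notin X$ are distinct. Then $\varphi$ is affine on these levels.
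\end{lemma}

\begin{proof}
For fixed $x$, the increment $\varphi(Xx)-\varphi(X)$ is defined on at least two consecutive levels of $2^{T-x}$ and agrees on adjacent sets. It is therefore a constant $\beta_x$. Then $\varphi(X)-\sum_{x\in X}\beta_x$ agrees on adjacent sets, so it is constant too.
\end{proof}

Although exponentially many sets may be marked, two parameters per marked level describe every follower.

\begin{proposition}\label{prop:carrier}
Let $h$ be the carrier of an admissible marking, and let $f$ follow $h$. There are real numbers $\omega_1,\dots,\omega_m,\delta_1,\dots,\delta_m$ such that, for all $X\subseteq T$,
\begin{align*}
\bar f(X)&=\sum_{i=1}^m\bigl(\omega_i(k_i-|X|)_++\delta_i[X\in\cK_i]\bigr),\\
\bar f(Xa)&=\sum_{i=1}^m\bigl(\omega_i(k_i-|X|)_+-\delta_i[\,|X|<k_i\,]\bigr).
\end{align*}
In particular, if $\omega_i=\lambda w$ and $\delta_i=\lambda$ for all $i$, then $f=\lambda h$.
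\end{proposition}

\begin{proof}
For $0\le i\le m$, let \emph{band} $i$ consist of the sets $X$ with $k_i\le|X|<k_{i+1}$. On this band,
\[
\bar h(Xa)=\sum_{l=i+1}^m\bigl(w(k_l-|X|)-1\bigr)
\]
is affine in $X$. By (F1) and Lemma~\ref{lem:affine}, there is an affine function $\alpha_i$ with $\bar f(Xa)=\alpha_i(X)$ on band $i$. By (F2) we may take $\alpha_m=0$.

Let $\mathcal{J}_i$ consist of the unmarked sets of band $i$ and, if $i<m$, the sets in $\cK_{i+1}$. For $X\in\mathcal{J}_i$ we have $\bar h(X)-\bar h(Xa)=m-i$. Hence, if $X$ and $Xx$ both lie in $\mathcal{J}_i$, the pair $Xa,Xx$ is modular for $h$, and thus for $f$. The family $\mathcal{J}_i$ is connected. Indeed, it contains the full levels $k_i+1,\dots,k_{i+1}-1$, of which there are at least two, and each of its other members is adjacent to one of these levels. It follows that
\[
\bar f(X)-\bar f(Xa)=d_i\qquad(X\in\mathcal{J}_i)
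\]
for a constant $d_i$. As $T$ spans, $d_m=0$.

Put $\gamma_i=\alpha_i+d_i$ and, for $i\ge1$, $\delta_i=d_{i-1}-d_i$. For $X$ in band $i$, we have shown that
\begin{equation}\label{eq:band}
\bar f(X)=\begin{cases}\gamma_i(X)&\text{if $X$ is unmarked,}\\ \gamma_i(X)+\delta_i&\text{if $X$ is marked,}\end{cases}
\qquad
\bar f(Xa)=\gamma_i(X)-\sum_{l=i+1}^m\delta_l .
\end{equation}

It remains to compare neighboring bands. Let $1\le i\le m$, let $X$ be an unmarked $k_i$-set, and let $x,y\in X$ be distinct. The sets $X-x$, $X-y$, and $X-xy$ are unmarked and lie in band $i-1$. On these three sets and on $X$, the function $\bar h$ agrees with the affine function $Z\mapsto\sum_{l=i}^mw(k_l-|Z|)$. So the pair $X-x$, $X-y$ is modular for $h$, and (F1) gives
\[
\gamma_i(X)=\bar f(X)=\gamma_{i-1}(X-x)+\gamma_{i-1}(X-y)-\gamma_{i-1}(X-xy)=\gamma_{i-1}(X).
\]
Thus the affine function $\gamma_{i-1}-\gamma_i$ vanishes on all unmarked $k_i$-sets. By admissibility, any two elements of $T$ have the same coefficient in this function. It therefore equals $\omega_i(k_i-|X|)$ for some $\omega_i$. Since $\gamma_m=0$, we obtain $\gamma_i(X)=\sum_{l=i+1}^m\omega_l(k_l-|X|)$. Substitution into~\eqref{eq:band} gives the two formulas.
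\end{proof}

\section{Rigid Measures - The Main Construction}

We now couple a carrier with three rulers. Two long rulers fix the ratio between $1$ and $w$. A short ruler compensates for the change in the carrier's corank from one level to the next, so that a single probe reaches all marked levels.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$, there are at least $2^{2^{n-11}}$ rigid measures on $n$ variables with pairwise distinct CI structures. Each has the form $P_h$ for a tight rigid rank function $h$, and so is uniform on a linear code.
\end{theorem}

\begin{proof}
Let $N=n-9$, let $|T|=N$, and let $E=Ta$. Put
\[
s=\lfloor (N-1)/2\rfloor,\qquad w=4^s,\qquad b=\lceil2\log_2N\rceil .
\]
For large $N$ we have $w\ge2^{N-2}\ge\binom N{\lfloor N/2\rfloor}$. Let $k_1<\dots<k_m$ be the multiples of $3$ between $N/4$ and $3N/4$, and define
\[
\pi(j)=\sum_{i=1}^m(k_i-j)_+\le N^2\le2^b .
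\]
Fix rulers $\rho_s$ and $\rho_b$ on $E$ whose elements of positive weight lie in $T$. The two rulers may share elements.

Call $X\subseteq T$ \emph{balanced} if $\rho_b(X)=\pi(|X|)$. There is a balanced set of every size $j$ with $2b+1\le j\le N-2b-1$. To find one, choose elements of positive $\rho_b$-weight with total weight $\pi(j)$, and fill up with elements of weight zero. For large $N$, this range of sizes includes every $k_i$ and every $k_i-1$.

\emph{The construction.} Take an admissible marking in which every $\cK_i$ contains a balanced set. Let $h$ be the coupling of the following four components and four probes:
\[
\begin{array}{c|cccc}
i&1&2&3&4\\ \hline
h_i&\text{the carrier}&\rho_s&2^s\rho_s&w\rho_b\\
t_i&1&2^s&w&w2^b
\end{array}
\]
All $t_i$ are at most $h_4(E)$, so the coupling is defined. Its ground set has $N+1+4+4=n$ elements.

\emph{Rigidity.} Let $f$ follow $h$, and take $f_i$ and $\tau_j$ from Proposition~\ref{prop:coupling}. By Lemma~\ref{lem:ruler}, $f_i=\lambda_ih_i$ for $i=2,3,4$. For each such $i$, both $t_{i-1}$ and $t_i$ are coranks of $h_i$, namely its unit and its full length. Proposition~\ref{prop:coupling}(1), with $J=\{i\}$ and a single probe, gives
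\[
\tau_{i-1}=\lambda_it_{i-1},\qquad \tau_i=\lambda_it_i\qquad(i=2,3,4).
\]
Hence $\lambda_2,\lambda_3,\lambda_4$ have a common value $\lambda$, and $\tau_j=\lambda t_j$ for all $j$.

If $X$ is balanced, then $\bar h_4(X)=w(2^b-\pi(|X|))$, and so
\[
\bar h_1(X)+\bar h_4(X)=\begin{cases}t_4&\text{if $X$ is unmarked,}\\ t_4+t_1&\text{if $X$ is marked.}\end{cases}
\]
Apply Proposition~\ref{prop:coupling}(1) with $J=\{1,4\}$ and with $G=\{4\}$ or $G=\{1,4\}$, respectively. In both cases we get
\begin{equation}\label{eq:balanced}
\bar f_1(X)=\lambda\bar h_1(X)\qquad\text{for every balanced }X.
\end{equation}
Let $\omega_i,\delta_i$ be the parameters of $f_1$ from Proposition~\ref{prop:carrier}. A balanced set of size $k_i-1$ is unmarked, and for it~\eqref{eq:balanced} reads
\[
\sum_{l=i}^m(\omega_l-\lambda w)(k_l-k_i+1)=0 .
\]
Downward induction on $i$ yields $\omega_i=\lambda w$ for all $i$. Applying~\eqref{eq:balanced} to a balanced member of $\cK_i$ then yields $\delta_i=\lambda$. Thus $f_1=\lambda h_1$, and $f=\lambda h$ by Proposition~\ref{prop:coupling}(2). So $h$ is rigid. It is tight because it is a coupling, and $P_h$ is rigid by Lemma~\ref{lem:link}.

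\emph{Counting.} For each $i$, prescribe one balanced $k_i$-set to be marked. For each pair $x,y$, prescribe two $k_i$-sets $Yx,Yy$, both different from that set, to be unmarked. This fixes the status of at most $N^3$ sets. Every way of marking the remaining sets of sizes $k_1,\dots,k_m$ meets our requirements. The number of these remaining sets is at least
\[
\sum_{i=1}^m\binom N{k_i}-N^3=\Bigl(\frac13-o(1)\Bigr)2^N\ \ge\ 2^{N-2}=2^{n-11}
\]
for large $N$. Suppose that two markings give the same CI structure. By Lemma~\ref{lem:link}, their couplings are proportional. Both have $h(g_1)=1$, so they are equal. Since $\bar h(Xe_2e_3e_4)=\bar h_1(X)$, the markings are equal as well.
\end{proof}

The \emph{polymatroid cone} consists of the monotone submodular functions that vanish at $\emptyset$. It is the cone defined by the Shannon inequalities.

\begin{corollary}
For large $n$, at least $2^{2^{n-11}}$ extreme rays of the polymatroid cone on $n$ elements contain the rank function of a subspace arrangement, and hence a nonzero entropy function.
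\end{corollary}

\begin{proof}
If a rank function $h$ is the sum of two polymatroids, both follow $h$. So a rigid $h$ spans an extreme ray. The functions in Theorem~\ref{thm:main} are pairwise non-proportional.
\end{proof}

\section{Falsification Criteria - Lower and Upper Bounds}

We return to the implication problem. The first lemma says that no point of a sound criterion can stand in for two rigid measures.

\begin{lemma}\label{lem:onepoint}
Let $P$ and $Q$ be rigid measures with $\cC_P\ne\cC_Q$. No point of a sound exclusion criterion rejects both an instance $(\cC_P,c)$ and an instance $(\cC_Q,c')$.
\end{lemma}

\begin{proof}
Such a point would also reject $(\cC_P\cup\cC_Q,c)$. By soundness, some measure satisfies $\cC_P\cup\cC_Q$ and violates $c$. Its multi-information function is a nonzero multiple of both $M_P$ and $M_Q$. Hence $\cC_P=\cC_Q$, a contradiction.
\end{proof}

For the opposite direction we use Studen\'y's representation of CI structures by integer vectors, or imsets~\cite{St}. We include the short count only to show that our lower bound has the right order, and claim no novelty for it.

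\begin{lemma}\label{lem:upper}
There are at most $2^{5\cdot2^n}$ CI structures on $S$.
\end{lemma}

\begin{proof}
Put $d=2^n$, and regard each $u_c$ as an integer vector in $\mathbf{R}^d$ of $\ell_1$-norm at most $4$. For a measure $P$, choose among the vectors $u_c$ with $c\in\cC_P$ a basis of their span, and let $u_P$ be the sum of that basis. If $u_P=u_Q$, then $u_P(M_Q)=0$. All summands are nonnegative at $M_Q$, so each vanishes there, and $\cC_P\subseteq\cC_Q$ by linearity. By symmetry, $\cC_P=\cC_Q$. The number of integer vectors of $\ell_1$-norm at most $4d$ is at most $2^d\binom{5d}{d}\le 2^d(5e)^d\le2^{5d}$.
\end{proof}

\begin{theorem}\label{thm:size}
Let $n$ be sufficiently large.
\begin{enumerate}
\item[(1)] There are $2^{2^{n-11}}$ invalid instances on $n$ variables of which any sound exclusion criterion with $K$ points rejects at most $K$.
\item[(2)] Each of the following lies between $2^{2^{n-11}}$ and $2^{5\cdot2^n}$: the least number of points of an exact exclusion criterion, the number of coatoms, and the number of extreme rays of the supermodular cone spanned by multi-information functions.
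\end{enumerate}
\end{theorem}

\begin{proof}
For each measure $P$ of Theorem~\ref{thm:main}, choose $c\notin\cC_P$ and take the instance $(\cC_P,c)$. Lemma~\ref{lem:onepoint} gives (1). The lower bounds in (2) follow from (1) and Proposition~\ref{prop:extreme}.

For an exact criterion, let the points be all CI structures, and let $\Lambda(c)$ consist of those that omit $c$. An extreme ray is determined by the inequalities that hold on it with equality, so distinct rays spanned by multi-information functions have distinct CI structures. All three upper bounds now follow from Lemma~\ref{lem:upper}.
\end{proof}

The instances just used have exponentially many antecedents. A much simpler argument gives a bound for short instances. It is in essence the fact that every access structure admits a secret sharing scheme (Ito, Saito, and Nishizeki~\cite{ISN}). It does not establish rigidity, and its exponent stops at order $2^n/\sqrt n$.

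\begin{proposition}
Let $n\ge3$ and $m\le\binom{n-1}{\lfloor (n-1)/2\rfloor}$. There are $2^m$ invalid instances with $m$ antecedents each, of which any sound exclusion criterion with $K$ points rejects at most $K$.
\end{proposition}

\begin{proof}
Write $S=Ta$, fix $m$ subsets of $T$ of size $\lfloor(n-1)/2\rfloor$, and let $c=I(a,T|\emptyset)$. For a subfamily $\cK$, let $\cC_\cK$ contain $I(a,X|\emptyset)$ for each $X\in\cK$, and $I(a,T-X|X)$ for each of the other fixed sets $X$. If $h$ is the rank function of Lemma~\ref{lem:level}, then $P_h$ satisfies $\cC_\cK$ and violates $c$. A point that rejected the instances for two different subfamilies $\cK,\cK'$ would reject $(\cC_\cK\cup\cC_{\cK'},c)$. These antecedents contain both statements for some $X$, and those imply $c$ by contraction.
\end{proof}

\begin{remark}
Lattice exclusion rejects less than a fraction $2^{n-m}$ of these instances. With $m=n^2$ antecedents, the fraction tends to zero for all sound criteria with $2^{O(n)}$ points. This does not conflict with the experiments in~\cite{NVG08}, which concern random elementary antecedents on five variables.
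\end{remark}

\section{Counting Stable Independence Structures}

Finally, we count the structures that lattice exclusion can tell apart. Write $\cL(\cC)=\bigcup_{c\in\cC}\cL(c)$. Niepert, Van Gucht, and Gyssens~\cite{NVG08} proved that $c$ is derivable from $\cC$ in their inference system $\cA$ exactly when $\cL(c)\subseteq\cL(\cC)$. Their soundness and completeness theorems identify the $\cA$-closed sets with the \emph{stable} CI structures, those in which every statement persists when its conditioning set is enlarged. Hence stable CI structures correspond bijectively to families of the form $\cL(\cC)$.

These families need not be monotone, and they can differ from every monotone family on a constant fraction of all sets. Nevertheless, their number obeys the logarithmic asymptotics that Kleitman~\cite{Kl} proved for monotone families. The proof combines Lubell's random chains~\cite{Lu} with an encoding by a small sample, in the manner of Sapozhenko~\cite{Sa}.

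\begin{theorem}
Let $B=\binom n{\lfloor n/2\rfloor}$. For large $n$, the number of stable CI structures on $n$ variables lies between $2^B$ and $2^{(1+O(n^{-1/4}\log n))B}$.
\end{theorem}

\begin{proof}
We count the complemented families $\cD=\{S-U\mid U\in\cL(\cC)\}$. For the lower bound, take any family of $\lfloor n/2\rfloor$-sets. For each member $X$, put one statement $I(x,y|S-X)$ with distinct $x,y\in X$ into $\cC$. The sets of size $\lfloor n/2\rfloor$ in $\cD$ are then exactly the chosen ones.

For the upper bound, observe that each $X\in\cD$ has at most two lower neighbors outside $\cD$. Indeed, if $S-X\in\cL(A',B'|C')$, choose $x\in X\cap A'$ and $y\in X\cap B'$. Removing any other element from $X$ leaves a member of $\cD$. Let $\cD'\supseteq\cD$ be the family of \emph{all} sets with at most two lower neighbors outside $\cD$.

Put $\varepsilon=n^{-3/4}$ and $\theta=n^{3/4}\ln n$. Call a set \emph{central} if its size is within $n^{2/3}$ of $n/2$. For large $n$, at most $2^n/n$ sets are not central. Let $\mathcal{H}$ consist of the central members of $\cD'$ that have fewer than $\theta$ upper neighbors in $\cD'$. We first show that
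\begin{equation}\label{eq:boundary}
|\mathcal{H}|\le\bigl(1+O(n^{-1/4}\log n)\bigr)B .
\end{equation}
Take a uniformly random maximal chain $X_0\subset\dots\subset X_n$, and consider the steps from $X_j$ to $X_{j+1}$ with $X_j$ central. A step that enters $\cD'$ has $X_j\notin\cD$ and $X_{j+1}\in\cD'$. Conditioning on $X_{j+1}$ shows that this has probability at most $2/(j+1)$. The expected number of entries is thus $O(n^{-1/3})$. Entries and exits alternate, so the expected number of exits is at most $1+O(n^{-1/3})$. On the other hand, each $X\in\mathcal{H}$ lies on the chain with probability at least $1/B$. Given that it does, the next step is an exit with probability at least $1-3\theta/n$. This proves~\eqref{eq:boundary}.

Next, form $\mathcal{R}\subseteq\cD'$ by keeping each set independently with probability $\varepsilon$. Let $\partial\mathcal{R}$ be the family of lower neighbors of its members, and put
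\[
\mathcal{Q}=\partial\mathcal{R}-\cD,\qquad
\mathcal{Z}=\cD'-(\mathcal{H}\cup\partial\mathcal{R}).
\]
The expected size of $\mathcal{R}$ is at most $\varepsilon2^n$, and $|\mathcal{Q}|\le2|\mathcal{R}|$. A central member of $\cD'-\mathcal{H}$ avoids $\partial\mathcal{R}$ with probability at most $(1-\varepsilon)^\theta\le1/n$. So the expected size of $\mathcal{Z}$ is at most $2\cdot2^n/n$. For large $n$ we can therefore fix $\mathcal{R}$ with
\[
|\mathcal{R}|+|\mathcal{Q}|+|\mathcal{Z}|\le4\varepsilon2^n .
\]

Given $\mathcal{R}$ and $\mathcal{Q}$, we reconstruct $\cD$ by visiting all sets in a fixed order of nondecreasing size. When $X$ is reached, its lower neighbors have been decided, so we know whether $X\in\cD'$. We distinguish three cases:
\begin{itemize}
\item If $X\notin\cD'$, then $X\notin\cD$.
\item If $X\in\cD'\cap\partial\mathcal{R}$, then $X\in\cD$ exactly when $X\notin\mathcal{Q}$.
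\item Otherwise $X\in\mathcal{H}\cup\mathcal{Z}$, and we read one bit to decide whether $X\in\cD$.
\end{itemize}
Thus $\cD$ is determined by $\mathcal{R}$, $\mathcal{Q}$, and at most $|\mathcal{H}|+4\varepsilon2^n$ bits. There are $2^{O(\varepsilon2^n\log n)}$ choices for $\mathcal{R}$ and $\mathcal{Q}$. Since $2^n=O(\sqrt n\,B)$, the upper bound follows from~\eqref{eq:boundary}.
\end{proof}

\section{Conclusion and Future Work}

Lattice exclusion decides implication for stable statements with $2^n-n-1$ rigid counter-models. To decide general implication by the same kind of test, $2^{\Theta(2^n)}$ counter-models are necessary and sufficient, and linear codes already account for this order of growth. The bound concerns libraries that are fixed in advance. It is not a bound on the running time of procedures that build a counter-model from the instance, as the racing algorithm of Bouckaert and Studen\'y~\cite{BS} does with supermodular functions.

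Two questions remain. The constants $2^{-11}$ and $5$ in Theorem~\ref{thm:size} are far apart, and we have not tried to optimize them. Also, our measures have very large domains, and the construction says nothing about the number of rigid measures on binary variables.

\end{document}
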